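\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newcommand{\ev}{\mathbf{e}}

\begin{document}

\begin{frontmatter}
\title{Summability of the One-Step Gains of Anderson Acceleration for Symmetric Definite Iteration Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
One step of Anderson acceleration (AA) with memory $m$, taken after $k$ Picard iterations, improves on Picard iteration by a factor $\theta_k$. For affine operators with a symmetric iteration matrix, Yang, Townsend, and Appel\"o bounded each $\theta_k$ by a Chebyshev constant. We show that the whole sequence is summable, uniformly in the dimension and the initial guess: if the spectrum lies in an interval $[a,b]\subset(0,\infty)$ that excludes $1$, then
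\[
\sum_{k\geq m}\theta_k^{2/m}\leq\frac{(m!)^{1/m}}{2}\int_a^b\frac{d\lambda}{\lambda(1-\lambda)^2}.
\]
The exponent and the constant are optimal for all $a$, $b$, and $m$. For the same spectra we treat weighted norms, such as discrete $\mathcal H^{-s}$ norms, without assuming that the weight commutes with the iteration matrix. We find the exact worst-case gain of a single step and, up to absolute constants, the longest possible wait for a prescribed small gain.
\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}
Anderson acceleration (AA)~\cite{anderson} seeks to improve the Picard iteration $x_{k+1}=G(x_k)$ by combining the last $m+1$ iterates so that the combined residual is as small as possible. The ratio $\theta_k\in[0,1]$ of the norm of the combined residual to that of the latest one is called the gain. Smaller values mean more acceleration. The gain controls the leading term in the convergence estimates of~\cite{evans,pollock}, but it is hard to bound in advance.

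Yang, Townsend, and Appel\"o~\cite{yang} obtained such a bound for \emph{one-step} AA, in which $k$ Picard iterations are followed by a single AA step. If $G(x)=Ax+c$, where $A$ is symmetric with eigenvalues in an interval $[a,b]$ that excludes $0$ and $1$, their main theorem~\cite[Thm.~3.1]{yang} says that
\begin{equation}\label{eq:YTA}
\theta_k\leq C(a,b,m)=\left|T_m\!\left(\frac{2ab-a-b}{b-a}\right)\right|^{-1},\qquad k\geq m,
\end{equation}
with $T_m$ the Chebyshev polynomial. Motivated by the $\mathcal H^{-s}$ norm, they also gave a version for a weighted norm $\|P\cdot\|_2$ when $P$ and $A$ have common eigenvectors~\cite[Thm.~3.2]{yang}.

For any one value of $k$, equality can hold in~\eqref{eq:YTA}. Our main result is that the gains are nevertheless far smaller for all but a bounded number of $k$. For $a>0$ we prove (see Theorem~\ref{thm:main}) that
\begin{equation}\label{eq:main}
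\sum_{k=m}^\infty\theta_k^{2/m}\leq\frac{(m!)^{1/m}}{2}\,J,\qquad J=J(a,b)=\int_a^b\frac{d\lambda}{|\lambda|(1-\lambda)^2},
\end{equation}
and that neither the exponent nor the constant can be lowered. Thus the $N$th largest gain is at most $\sqrt{m!}\,(J/2N)^{m/2}$, whereas~\eqref{eq:YTA} gives no decay in $N$. We also obtain summability, without claiming optimal constants, in two cases that~\eqref{eq:YTA} does not cover: positive definite matrices with eigenvalues on both sides of $1$, and symmetric contractions with eigenvalues of both signs. The latter case needs $m\geq2$, a larger exponent, and a constant that depends on the initial guess.

We then remove the assumption of common eigenvectors. Let $\kappa$ be the condition number of $P$, or more generally its distortion relative to a commuting weight. If $C(a,b,m)=\sech(m\tau)$, then the exact worst-case gain of one step is $\sech(\max\{m\tau-\log\kappa,0\})$ (see Theorem~\ref{thm:single}). For $a>0$ and small $\epsilon$, the longest possible run of indices with gain above $\epsilon^m$ has length of order $(m+\log\kappa)J/\epsilon^2$ (see Theorem~\ref{thm:wait}).

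The closest earlier work on the effect of $k$ concerns reduced rank extrapolation and GMRES, which are closely related to AA on linear problems~\cite{walker}. Sidi~\cite{sidi} found the behavior as $k\to\infty$ for a fixed problem, which depends on eigenvalue gaps and on the initial guess. Sidi and Shapira~\cite{sidishapira} gave gap-free bounds for GMRES preceded by Richardson iterations. These compare the result with the initial residual, not with the $k$th one, so they do not bound $\theta_k$ uniformly. More recent papers study convergence factors of windowed~\cite{garner,lerman} and restarted~\cite{krzysik} AA, relate the gain of alternating AA to that of Newton--GMRES~\cite{feng}, and compare optimization norms for the Navier--Stokes equations~\cite{hawkins}. It is well known that a change of inner product alters relative GMRES residuals by at most a factor $\kappa$; see~\cite{embree,matalon}. We are not aware of an earlier bound of the form~\eqref{eq:main}.

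Our proof builds a potential that increases along the Picard sequence or its reverse. This idea is modeled on the monotone partial traces of the Toda flow and the QR algorithm~\cite{moser,deift}. The new ingredient is a potential whose increments dominate the gains with the sharp constant. Theorem~\ref{thm:single} combines two classical tools, Wielandt's angle inequality (see~\cite{lin}) and Greenbaum's extremal example~\cite{greenbaum}.

Section~\ref{sec:aa} expresses the gain through Krylov spaces. Section~\ref{sec:analysis} contains the theorems and their proofs, Section~\ref{sec:examples} evaluates the bounds on examples, and Section~\ref{sec:conclusion} concludes.

\section{Anderson acceleration}\label{sec:aa}
Throughout, $G(x)=Ax+c$, where $A$ is a real symmetric $n\times n$ matrix and $1$ is not an eigenvalue of $A$. The Picard iterates $x_k$ have errors $e_k=x_k-x^*$ and residuals $f_k=G(x_k)-x_k=A^kf_0$. We write $\|\cdot\|$ for the $\ell^2$ norm, and intervals $[a,b]$ have $a<b$.

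\subsection{The one-step gain}
Let $P$ be symmetric positive definite and $k\geq m\geq1$. One-step AA chooses $\alpha_0,\ldots,\alpha_m$ with sum $1$ so that $\bar f_k=\sum_i\alpha_if_{k-i}$ minimizes $\|P\bar f_k\|$, and returns $\hat x_{k+1}=\sum_i\alpha_iG(x_{k-i})$. As in~\cite{yang}, $\hat x_{k+1}$ is not fed back into the iteration. The gain is
\[
\theta_k^P=\|P\bar f_k\|/\|Pf_k\|,\qquad \theta_k=\theta_k^I,
\]
with value $0$ if $f_k=0$. Suppose that $A$ is invertible and put $D=A(A-I)^{-1}$. Then $D^{-1}(\hat x_{k+1}-x^*)=\bar f_k$ and $D^{-1}Ae_k=f_k$, so $\theta_k$ is exactly the ratio of the AA error to the Picard error that is bounded in~\cite[Thm.~3.1]{yang}. Moreover,
\begin{equation}\label{eq:poly}
\theta_k^P=\min_{\deg q\leq m,\ q(1)=1}\frac{\|Pq(A^{-1})f_k\|}{\|Pf_k\|},
\end{equation}
and~\eqref{eq:YTA} follows by inserting the Chebyshev polynomial of $[1/b,1/a]$.

\subsection{The connection with the Lanczos process}
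Let $X$ be real symmetric with $X-I$ invertible, and set
\[
r_j(v)=\min_{\deg q\leq j,\ q(1)=1}\|q(X)v\|,\qquad s_j(v)=\frac{r_j(v)^2}{r_{j-1}(v)^2}.
\]
By restricting $X$ to the invariant subspace generated by $v\neq0$, we may assume that $v$ is cyclic. If the dimension is then at most $m$, we have $r_m=0$ on the whole subspace. We therefore assume that $v$ is cyclic and $1\leq j\leq m<n$.

Let $Q=[q_1,\ldots,q_j]$ be the orthonormal Lanczos basis of $\mathcal K_j(X,v)=\operatorname{span}\{v,\ldots,X^{j-1}v\}$. Then
\[
XQ=QT+\beta q_{j+1}\ev^T,
\]
where $\beta=\beta_j>0$ and $\ev$ is the last coordinate vector in $\mathbb R^j$. For a function $w$ of a scalar variable $x$, write $[w]_v=Q^Tw(X)Q$. We abbreviate $y=x-1$. If $\omega(X)$ is positive or negative definite, then the columns of $|\omega(X)|^{1/2}Q$ span $\mathcal K_j(X,|\omega(X)|^{1/2}v)$, and hence
\begin{equation}\label{eq:similar}
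[w]_{|\omega(X)|^{1/2}v}\quad\text{is similar to}\quad[\omega]_v^{-1}[\omega w]_v.
\end{equation}
The following identities are standard in the theory of minimal residual methods.

\begin{lemma}\label{lem:ratio}
We have $s_j(v)=\beta^2\ev^T[y^2]_v^{-1}\ev=1-(\det[y]_v)^2/\det[y^2]_v$.
\end{lemma}
\begin{proof}
Let $Z_j=[y^2]_v=(T-I)^2+\beta^2\ev\ev^T$. This is the Gram matrix of $(X-I)q_1,\ldots,(X-I)q_j$, and $r_j(v)$ is the distance from $v$ to the span of these vectors. In the basis $q_1,\ldots,q_{j+1}$, the vectors $v,(X-I)q_1,\ldots,(X-I)q_j$ form a triangular matrix with diagonal $\|v\|,\beta_1,\ldots,\beta_j$. Therefore $r_j(v)^2=\|v\|^2\beta_1^2\cdots\beta_j^2/\det Z_j$. Cramer's rule gives $s_j(v)=\beta^2\det Z_{j-1}/\det Z_j=\beta^2\ev^TZ_j^{-1}\ev$. Finally, $\det(T-I)^2=\det(Z_j-\beta^2\ev\ev^T)=(1-s_j(v))\det Z_j$.
\end{proof}

Since $r_m(v)^2/\|v\|^2=\prod_{j=1}^ms_j(v)$, H\"older's inequality gives, for any sequence of cyclic vectors $v_k$,
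\begin{equation}\label{eq:holder}
\sum_k\left(\frac{r_m(v_k)}{\|v_k\|}\right)^{2/m}\leq\prod_{j=1}^m\Big(\sum_ks_j(v_k)\Big)^{1/m}.
\end{equation}

\section{Error analysis of one-step Anderson acceleration}\label{sec:analysis}

\subsection{Error analysis in the $\ell^2$ norm}
To bound the sums on the right of~\eqref{eq:holder}, fix $j$ and define the potential
\[
\Phi(u)=\frac12\log\frac{\det[y]_u}{\det[1/y]_u}-\tr\,[1/y]_u.
\]
It depends only on the subspace $\mathcal K_j(X,u)$, and it does so continuously when $X-I$ is definite.

\begin{lemma}\label{lem:potential}
Suppose that the spectrum of $X$ lies in $(1,\infty)$ or in $(0,1)$. Let $v$ be cyclic, $j<n$, and $u=|X-I|^{1/2}v$. Then
\[
\Phi(X^{1/2}u)-\Phi(X^{-1/2}u)\geq2s_j(v).
\]
\end{lemma}
\begin{proof}
Write $s=s_j(v)$ and denote the left side by $\Delta$. In this proof, $[\,\cdot\,]$, $T$, and $\beta$ refer to the vector $u$. Lemma~\ref{lem:ratio} and~\eqref{eq:similar} give
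\begin{equation}\label{eq:s}
1-s=\frac{1}{\det[y]\det[1/y]}>0.
\end{equation}

\emph{A formula for $\Delta$.} In the full Lanczos basis of $u$, the matrix $X$ is tridiagonal, with leading block $T$ and a trailing block $\tilde T$ coupled by the entry $\beta$. Let $\mu$ be the spectral measure of $T$ at its last coordinate vector, and $\tilde\mu$ that of $\tilde T$ at its first. Both are probability measures on the convex hull of the spectrum of $X$. For $z\in\{0,1\}$, put
\[
g_z=\int\frac{d\mu(x)}{x-z},\qquad\tilde g_z=\beta^2\!\int\frac{d\tilde\mu(x)}{x-z},\qquad B_z=T-zI-\tilde g_z\ev\ev^T.
\]
The Schur complement formula gives $[1/x]=B_0^{-1}$ and $[1/y]=B_1^{-1}$. By~\eqref{eq:s}, $1-s=\det B_1/\det(T-I)$, that is, $s=g_1\tilde g_1$. Define
\[
p_1=\tilde g_0g_1,\qquad p_2=\tilde g_1g_0,\qquad\gamma_1=\beta^2(g_1-g_0),\qquad\gamma_2=\tilde g_1-\tilde g_0.
\]
Since $y/x=1-1/x$, $x/y=1+1/y$, and $1/(xy)=1/y-1/x$, we have
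\begin{align*}
[xy]&=T(T-I)+\beta^2\ev\ev^T,&[1/(xy)]&=B_1^{-1}(I+\gamma_2\ev\ev^T)B_0^{-1},\\
[y/x]&=(T-I-\tilde g_0\ev\ev^T)B_0^{-1},&[x/y]&=(T-\tilde g_1\ev\ev^T)B_1^{-1}.
\end{align*}
Taking determinants, we find
\begin{equation}\label{eq:four}
\begin{aligned}
1+\gamma_1&=\frac{\det[xy]}{\det[x]\det[y]},&\qquad1+\gamma_2&=\frac{\det[1/(xy)]}{\det[1/x]\det[1/y]},\\
1-p_1&=\frac{\det[y/x]}{\det[y]\det[1/x]},&1-p_2&=\frac{\det[x/y]}{\det[x]\det[1/y]}.
\end{aligned}
\end{equation}
All four numbers are positive, because $x>0$ and $y$ has constant sign. Next, $B_1^{-1}\ev=(T-I)^{-1}\ev/(1-s)$, so
\begin{align*}
\tr\big(B_0[1/(xy)]\big)-\tr\big(T^{-1}[x/y]\big)
&=\gamma_2\,\ev^TB_1^{-1}\ev+\tilde g_1\,\ev^TB_1^{-1}T^{-1}\ev\\
&=\frac{\gamma_2g_1+\tilde g_1(g_1-g_0)}{1-s}=\frac{2s-p_1-p_2}{1-s}.
\end{align*}
Applying~\eqref{eq:similar} with $\omega=x$ and $\omega=1/x$, we obtain
\begin{equation}\label{eq:Delta}
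\Delta=\frac{2s-p_1-p_2}{1-s}+\frac12\log\frac VW,\qquad
\begin{aligned}V&=(1+\gamma_1)(1+\gamma_2),\\W&=(1-p_1)(1-p_2).\end{aligned}
\end{equation}
We also note that
\begin{equation}\label{eq:cov}
\gamma_1+\gamma_2-p_1-p_2=\beta^2\!\iint\frac{(x-\tilde x)^2}{x\tilde x(x-1)(\tilde x-1)}\,d\mu(x)\,d\tilde\mu(\tilde x)\geq0.
\end{equation}

\emph{Spectrum in $(1,\infty)$.} Here $0<p_1,p_2<s<1$. Both $1/x$ and $1/y$ are decreasing, so Chebyshev's integral inequality gives $\gamma_1\geq\beta^2g_0g_1$ and $\gamma_2\geq\tilde g_0\tilde g_1/\beta^2$. Thus $\gamma_1\gamma_2\geq p_1p_2$, and with~\eqref{eq:cov} we get $V\geq(1+p_1)(1+p_2)$. Hence
\[
\Delta\geq2s-p_1-p_2+\operatorname{artanh}p_1+\operatorname{artanh}p_2\geq2s.
\]

\emph{Spectrum in $(0,1)$.} Now $g_0,\tilde g_0>0>g_1,\tilde g_1$. Thus $p_1,p_2,\gamma_1,\gamma_2<0$ and $V<1<W$. We first show that $V\geq(1+p_1)(1+p_2)$ still holds. Let $\xi$ and $\tilde\xi$ be the means of $\mu$ and $\tilde\mu$. By Jensen's inequality, $\xi g_0$ and $(1-\xi)|g_1|$ are at least $1$, while $\tilde\xi\tilde g_0$ and $(1-\tilde\xi)|\tilde g_1|$ are at least $\beta^2$. Therefore
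\[
|\gamma_1|\leq\tilde\xi|p_1|+(1-\tilde\xi)|p_2|,\qquad|\gamma_2|\leq(1-\xi)|p_1|+\xi|p_2|,
\]
so that $\gamma_1,\gamma_2\geq p:=\min\{p_1,p_2\}$. If $p>-1$, then $(\gamma_1-p)(\gamma_2-p)\geq0$ and~\eqref{eq:cov} give
\[
V\geq(1+p)(1+\gamma_1+\gamma_2-p)\geq(1+p_1)(1+p_2).
\]
If $p\leq-1$, we use $1-g_0\tilde g_0=\det B_0/\det T>0$. It shows that $p_1p_2=sg_0\tilde g_0<1$, so $\max\{p_1,p_2\}>-1$ and $(1+p_1)(1+p_2)\leq0<V$. In either case,
\[
W-V\leq-2(p_1+p_2).
\]
Next, the inequality $\det(E^TF)^2\leq\det(E^TE)\det(F^TF)$ shows that $\det[xy]\det[x/y]\geq(\det[x])^2$ and $\det[1/(xy)]\det[y/x]\geq(\det[1/x])^2$. By~\eqref{eq:s} and~\eqref{eq:four}, $VW\geq(1-s)^2$. The logarithmic mean is at least the geometric mean, so
\[
\frac12\log\frac WV\leq\frac{W-V}{2\sqrt{VW}}\leq\frac{-p_1-p_2}{1-s}.
\]
Substituting into~\eqref{eq:Delta} gives $\Delta\geq2s/(1-s)\geq2s$.
\end{proof}

The extremal examples have residuals whose spectral content is a narrow Gaussian that drifts across $[a,b]$. We include a weight for later use.

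\begin{lemma}\label{lem:examples}
Let $0<a<b$, $1\notin[a,b]$, $\kappa\geq1$, $0<\delta<1$, and $\Gamma=\max\{(m!)^{1/m},\frac12\log\kappa\}$. For every sufficiently small $\epsilon>0$, there are a symmetric matrix $A$ with spectrum in $[a,b]$, a vector $f_0$, and a weight $I\preceq P\preceq\kappa I$ such that $\theta_k^P>\epsilon^m$ for at least $(1-\delta)\Gamma J/(2\epsilon^2)$ consecutive values of $k$.
\end{lemma}
\begin{proof}
We first work in a function space. On $[a,b]$, use the coordinates
\[
u=\log\lambda,\qquad w(\lambda)=\int_a^\lambda\frac{dt}{t|1-t|},\qquad\text{so that}\quad\frac{du}{dw}=|1-\lambda|.
\]
Let $A$ be multiplication by $\lambda$ on $L^2((0,w(b)),dw)$. Choose $U$ with $U'(\log a)=0$ and $U''(u)=(1-e^u)^{-2}$, so that $U'(\log b)=J$. For small $\sigma>0$, set $f_0=\exp(-U(u)/(2\sigma^2))$. Given an even function $1\leq\omega\leq\kappa$, extend functions by zero and use the norm
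\[
\|g\|_\star^2=\frac1{2\pi}\int\omega(2\sigma\xi)^2|\hat g(\xi)|^2\,d\xi,\qquad\|g\|_{L^2}\leq\|g\|_\star\leq\kappa\|g\|_{L^2}.
\]

Consider the indices with $\delta/4\leq2\sigma^2k/J\leq1-\delta/4$. All limits as $\sigma\to0$ below are uniform over these $k$. The function $f_k=e^{ku}f_0$ is largest at the point $u_k$ where $U'(u_k)=2\sigma^2k$, and this point stays away from the endpoints. Let $w_k$ be its $w$-coordinate, and put
\[
t=\frac{w-w_k}{\sigma},\qquad\zeta=\frac{1-e^{u_k}/\lambda}{\sigma|1-e^{u_k}|}.
\]
By Taylor's theorem, $f_k/\max f_k\to e^{-t^2/4}$ and $\zeta\to t$, locally uniformly in $t$. Since $U$ is strongly convex and $w\mapsto u$ is bi-Lipschitz, we also have $f_k/\max f_k\leq e^{-c_1t^2}$ and $|\zeta|\leq c_2|t|$, with $c_1,c_2>0$ depending only on $a$ and $b$. Hence $\zeta^if_k/\max f_k\to t^ie^{-t^2/4}$ in $L^2(dt)$ for $0\leq i\leq m$. In the variable $t$, the multiplier defining $\|\cdot\|_\star$ is $\omega(2\xi)$, which is independent of $\sigma$. So the Gram matrix $\mathsf G$ of these $m+1$ functions, in the corresponding inner product, has a positive definite limit.

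The function $\zeta$ is affine in $1/\lambda$ and equals $\pm1/\sigma$ at $\lambda=1$. By~\eqref{eq:poly}, the squared gain is $1/(\mathsf G_{00}\,z^T\mathsf G^{-1}z)$, where $z_i=(\pm1/\sigma)^i$. This equals $(1+o(1))H\sigma^{2m}$, where
\[
H=\lim_{\sigma\to0}\frac1{\mathsf G_{00}(\mathsf G^{-1})_{mm}}\geq\min_{q}\frac{\int|q(\eta)|^2\omega(\eta)^2e^{-\eta^2/2}\,d\eta}{\int\omega(\eta)^2e^{-\eta^2/2}\,d\eta}
\]
and $q$ ranges over complex monic polynomials of degree $m$. For the inequality, note that $1/(\mathsf G^{-1})_{mm}$ is the squared distance from the last function to the span of the others. Note also that, with $\eta=2\xi$, the Fourier transform of $t^ie^{-t^2/4}$ is $2\sqrt\pi\,e^{-\eta^2/4}$ times a polynomial in $\eta$ of degree $i$ with unimodular leading coefficient.

For $\omega=1$, the Hermite polynomial is the minimizer and $H\geq m!$. If $\frac12\log\kappa>(m!)^{1/m}$, take instead $\omega=\min\{\kappa,e^{\eta^2/4}\}$ and $\ell=2\sqrt{\log\kappa}\geq1$. The density $\omega^2e^{-\eta^2/2}$ equals $1$ on $[-\ell,\ell]$ and has total mass at most $2\ell+2/\ell\leq4\ell$. The monic Legendre polynomial on $[-\ell,\ell]$ has squared norm at least $2\ell(\ell/2)^{2m}$, so $H\geq\frac12(\log\kappa)^m$. In both cases $H^{1/m}\geq\Gamma$.

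Take $\sigma^2=\epsilon^2/((1-\delta/4)\Gamma)$. For small $\epsilon$, the gain exceeds $\epsilon^m$ at all the indices considered. Their number is at least $(1-\delta/2)J/(2\sigma^2)-1\geq(1-\delta)\Gamma J/(2\epsilon^2)$.

Finally, let $N$ be the largest of these indices and compress $A$ orthogonally to $\operatorname{span}\{f_0,\ldots,f_N\}$. The result is a symmetric matrix with spectrum in $[a,b]$ and the same residuals $f_0,\ldots,f_N$. On this subspace, $\|\cdot\|_\star=\|P\cdot\|$ for some $I\preceq P\preceq\kappa I$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $A$ be real symmetric with eigenvalues in $[a,b]$, where $0<a<b$ and $1\notin[a,b]$. For every $m\geq1$ and every initial guess,
\[
\sum_{k=m}^\infty\theta_k^{2/m}\leq\frac{(m!)^{1/m}}2J(a,b).
\]
In particular, $\theta_k>\epsilon^m$ for at most $(m!)^{1/m}J/(2\epsilon^2)$ values of $k$. For each $a$, $b$, and $m$, the constant is the smallest one that is valid in all dimensions, the count is asymptotically attained as $\epsilon\to0$, and no bound depending only on $a$, $b$, and $m$ holds for a positive exponent below $2/m$.
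\end{theorem}
\begin{proof}
Let $X$, $v$, and $u$ be as in Lemma~\ref{lem:potential}, and let $\xi_1<\cdots<\xi_n$ be the eigenvalues of $X$. Applying the lemma to $X^kv$ gives
\[
2s_j(X^kv)\leq\Phi(X^{k+1/2}u)-\Phi(X^{k-1/2}u),\qquad k\in\mathbb Z.
\]
In an eigenbasis of $X$, every $j\times j$ minor of $[u,\ldots,X^{j-1}u]$ is a nonzero multiple of a Vandermonde determinant. Therefore $\mathcal K_j(X,X^tu)=X^t\mathcal K_j(X,u)$ tends to the invariant subspace of the $j$ largest eigenvalues as $t\to\infty$, and to that of the $j$ smallest as $t\to-\infty$. On an invariant subspace, $\Phi$ is the sum of $\phi(x)=\log|x-1|-1/(x-1)$ over its eigenvalues. Since $\phi'(x)=x/(x-1)^2>0$, telescoping gives
\[
2\sum_{k\in\mathbb Z}s_j(X^kv)\leq\sum_{i=1}^j\big(\phi(\xi_{n+1-i})-\phi(\xi_i)\big)\leq j\int_{\xi_1}^{\xi_n}\frac{x\,dx}{(x-1)^2}.
\]
By~\eqref{eq:holder},
\begin{equation}\label{eq:orbit}
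\sum_{k\in\mathbb Z}\left(\frac{r_m(X^kv)}{\|X^kv\|}\right)^{2/m}\leq\frac{(m!)^{1/m}}2\int_{\lambda_{\min}(X)}^{\lambda_{\max}(X)}\frac{x\,dx}{(x-1)^2}.
\end{equation}
By the reduction in Section~\ref{sec:aa}, this holds for every $v\neq0$. Take $X=A^{-1}$ and $v=f_0$, use~\eqref{eq:poly}, and substitute $x=1/\lambda$. This proves the bound and hence the count.

Lemma~\ref{lem:examples} with $\kappa=1$ shows that the count is asymptotically attained. In those examples, $\sum_k\theta_k^r\geq\frac12(1-\delta)(m!)^{1/m}J\epsilon^{mr-2}$ for every $r>0$. Taking $r=2/m$ and $\delta\to0$ shows that the constant is optimal. For $r<2/m$, the right side is unbounded as $\epsilon\to0$.
\end{proof}

For instance, with $[a,b]=[0.3,0.9]$ and $m=2$, the bound~\eqref{eq:YTA} allows every gain to be $0.70$. Theorem~\ref{thm:main} says that the sum of all the gains is at most $8.22$.

\subsubsection{When the spectrum is not confined to $(0,1)$ or $(1,\infty)$}
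The Chebyshev bound is unavailable if $[a,b]$ contains $0$ or $1$, but the gains can still be summed.

\begin{theorem}\label{thm:other}
Let $A$ be real symmetric with eigenvalues $\lambda_i\neq1$.
\begin{enumerate}
\item[(i)] Suppose that the eigenvalues lie in $[a,b]$ with $0\notin[a,b]$, and let $d=\min_i|1-1/\lambda_i|$. For every $\delta>0$ and every initial guess,
\[
\sum_{k=m}^\infty\theta_k^{2/m}\leq(m!)^{1/m}\Big(1+\frac{\delta^2}{d^2}\Big)\int_a^b\frac{d\lambda}{|\lambda|\big((1-\lambda)^2+\delta^2\lambda^2\big)}.
\]
\item[(ii)] Suppose that $\|A\|\leq b<1$, $m\geq2$, and $f_1\neq0$. With $l=\lfloor m/2\rfloor$ and $\rho=\|f_2\|/\|f_1\|$,
\[
\sum_{k=m+1}^\infty\theta_k^{2/l}\leq\Big(\frac b\rho\Big)^4\frac{(l!)^{1/l}}{1-b^2}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $X=A^{-1}$ and $z=1+\mathrm i\delta$. For a cyclic vector $v$ with Lanczos data $T$ and $\beta$, put $t=t(v)=\beta^2\|(T-zI)^{-1}\ev\|^2$. We have
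\[
(T-I)^2+\delta^2I+\beta^2\ev\ev^T=[y^2+\delta^2]_v\preceq(1+\delta^2/d^2)[y^2]_v.
\]
Lemma~\ref{lem:ratio} and the Sherman--Morrison formula give $s_j(v)\leq(1+\delta^2/d^2)\,t/(1+t)$. By~\eqref{eq:holder} and the substitution $x=1/\lambda$, it suffices to show that
\begin{equation}\label{eq:tsum}
\sum_{k\in\mathbb Z}\frac{t(X^kv)}{1+t(X^kv)}\leq j\int_{\lambda_{\min}(X)}^{\lambda_{\max}(X)}\frac{|x|\,dx}{|x-z|^2}.
\end{equation}
This statement is unchanged if $(X,z)$ is replaced by $(-X,-z)$, so assume that $X$ is positive definite. Choose $\chi$ with $\chi'(x)=x/|x-z|^2=\im(z/(x-z))/\im z$, and let $\Psi(v)=\tr\chi([x]_v)$. By~\eqref{eq:similar}, $[x]_{X^{1/2}v}$ is similar to $T+ww^T$, where $w=\beta T^{-1/2}\ev$. The number $\zeta=w^T(T-zI)^{-1}w$ satisfies $\im(z\zeta)/\im z=t$. For $0\leq r\leq1$,
\[
\frac d{dr}\tr\chi(T+rww^T)=\frac1{\im z}\im\frac{z\zeta}{1+r\zeta}=\frac{t+r|\zeta|^2}{|1+r\zeta|^2}\geq\frac1{t^{-1}+r}\geq\frac t{1+t},
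\]
by the Cauchy--Schwarz inequality. Thus $\Psi(X^{1/2}v)-\Psi(v)\geq t/(1+t)$. So $\Psi$ increases along the sequence $X^{k/2}v$, and its values lie in an interval whose length is the right side of~\eqref{eq:tsum}. Telescoping proves~\eqref{eq:tsum}.

(ii) The residuals $f_1,f_2,\ldots$ lie in the range of $A$, where $X=A^2$ has spectrum in $(0,b^2]$. For $k>m$, we have $\|\bar f_k\|\leq r_l(f_{k-2l})$. The ratios $\|f_{i+1}\|/\|f_i\|$ are nondecreasing by the Cauchy--Schwarz inequality, so $\|f_k\|\geq\rho^{2l}\|f_{k-2l}\|$. Hence
\[
\theta_k^{2/l}\leq\rho^{-4}\big(r_l(f_{k-2l})/\|f_{k-2l}\|\big)^{2/l}.
\]
Apply~\eqref{eq:orbit} with memory $l$ to the even and odd indices separately, and use $\int_0^{b^2}x(1-x)^{-2}dx\leq b^4/(1-b^2)$.
\end{proof}

If $b<0$, letting $\delta\to0$ in (i) gives~\eqref{eq:main} with twice the constant. If $0<a<1<b$, so that $I-A$ may be indefinite, then $\delta=d$ gives a bound that is $O(1/d)$ for fixed $a$, $b$, and $m$.

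\subsection{Error analysis in a weighted $\ell^2$ norm}
We say that a weight $P$ has \emph{distortion at most $\kappa$} if some symmetric positive definite matrix $P_0$ commuting with $A$ satisfies
\[
\|P_0v\|\leq\|Pv\|\leq\kappa\|P_0v\|\qquad\text{for all }v.
\]
One may always take $\kappa=\|P\|\|P^{-1}\|$, and $\kappa=1$ is the setting of~\cite[Thm.~3.2]{yang}. Replacing $f_0$ by $P_0f_0$ and $P$ by $(P_0^{-1}P^2P_0^{-1})^{1/2}$ leaves $\theta_k^P$ unchanged. In the proofs we therefore assume that $I\preceq P\preceq\kappa I$.

With this normalization, $\theta_k^P\leq\kappa\theta_k$. Hence the bounds on the sums in Theorems~\ref{thm:main} and~\ref{thm:other}(i) hold for $\theta_k^P$ after multiplication by $\kappa^{2/m}$. This factor is $1$ for a commuting weight and at most $e^2$ when $m\geq\log\kappa$. We now determine the effect of $\kappa$ more precisely.

\subsubsection{The worst case for a single step}

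\begin{theorem}\label{thm:single}
Let $A$ be real symmetric with eigenvalues in an interval $[a,b]$ that excludes $0$ and $1$, and define $\tau>0$ by $\cosh\tau=|2ab-a-b|/(b-a)$. If $P$ has distortion at most $\kappa$, then
\[
\theta_k^P\leq\sech\big(\max\{m\tau-\log\kappa,0\}\big),\qquad k\geq m.
\]
For each $a$, $b$, $m$, $\kappa$, and $k$, equality holds in an example with $n=m+1$.
\end{theorem}
\begin{proof}
We may assume that $\theta_k>0$ and $\kappa e^{-m\tau}<1$. Let $\mathcal D$ be the span of $f_k-f_{k-i}$ for $1\leq i\leq m$. Let $f=f_k/\|f_k\|$, and let $w$ be the normalized orthogonal projection of $f$ onto $\mathcal D$. The acute angle $\vartheta$ between them satisfies $\sin\vartheta=\theta_k\leq\sech(m\tau)$ by~\eqref{eq:YTA}. Thus $\|f-w\|/\|f+w\|=\tan(\vartheta/2)\leq e^{-m\tau}$, and
\[
t:=\frac{\|P(f-w)\|}{\|P(f+w)\|}\leq\kappa e^{-m\tau}<1.
\]
The angle $\vartheta'$ between $Pf$ and $Pw$ obeys
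\[
\cos\vartheta'\geq\frac{2\langle Pf,Pw\rangle}{\|Pf\|^2+\|Pw\|^2}=\frac{1-t^2}{1+t^2},
\]
which is the argument behind Wielandt's inequality. Hence $\theta_k^P\leq\sin\vartheta'\leq2t/(1+t^2)\leq\sech(m\tau-\log\kappa)$.

For equality, with any $\kappa\geq1$, we start from an example as in~\cite{greenbaum}. Let $\xi_0,\ldots,\xi_m$ be the extreme points of the Chebyshev polynomial of $[1/b,1/a]$, with Lagrange polynomials $\ell_i$. Take $A^{-1}=\operatorname{diag}(\xi_i)$ and choose $f_0$ so that $(f_k)_i^2=|\ell_i(1)|$. The numbers $\ell_i(1)$ alternate in sign, so interpolating the Chebyshev polynomial gives $\|f_k\|^2=\cosh(m\tau)$. Every $q$ in~\eqref{eq:poly} satisfies $1=\sum_i\ell_i(1)q(\xi_i)\leq\|f_k\|\|q(A^{-1})f_k\|$. Therefore $\theta_k=\sech(m\tau)$.

Now let $P$ stretch the direction $f-w$ by $\kappa'=\min\{\kappa,e^{m\tau}\}$ and fix its orthogonal complement. Then $\|Pf\|=\|Pw\|$ and $\tan(\vartheta'/2)=\kappa'e^{-m\tau}$. Vectors of $\mathcal D$ orthogonal to $w$ are also orthogonal to $f$. They are therefore fixed by $P$ and orthogonal to $Pf$ and $Pw$. So $\theta_k^P=\sin\vartheta'=\sech(m\tau-\log\kappa')$.
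\end{proof}

For $\kappa=1$ this gives $\|P\bar f_k\|\leq C(a,b,m)\|Pf_k\|$, which implies~\cite[Thm.~3.2]{yang}. In general, a distortion $\kappa$ costs exactly $(\log\kappa)/\tau$ units of memory.

\subsubsection{When the memory is small compared with the distortion}
If $m\tau\leq\log\kappa$, a given AA step may achieve nothing. We show that the time for which this can persist grows only logarithmically with $\kappa$, even for $m=1$. We need a local inequality of Bernstein type. Write $\nabla_\nu F(z)=F(z)-F(z-\nu)$.

\begin{lemma}\label{lem:bernstein}
Let $F:\mathbb C\to\mathbb C^n$ be entire, with $0\leq\log\|F(z)\|\leq L$ for $|\re z|\leq1$, where $L\geq m$. If $0<\nu\leq1/(208L)$, then every real grid of spacing $\nu$ has a point $z\in[-1,1]$ at which
\[
\|\nabla_\nu^mF(z)\|\leq2(104L\nu)^m\|F(z)\|.
\]
\end{lemma}
\begin{proof}
Let $z_*$ maximize $\log\|F(z)\|-4Lz^2$ on $[-1,1]$. Comparison with $z=0$ shows that $|z_*|\leq1/2$. The function
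\[
S(\xi,\eta)=\log\|F(z_*+\xi+\mathrm i\eta)\|-\log\|F(z_*)\|
\]
is subharmonic. For $|\xi|\leq1/2$, it satisfies $S\leq L$ and $S(\xi,0)\leq8Lz_*\xi+4L\xi^2$. On the rectangle $|\xi|\leq1/2$, $0\leq\eta\leq1/2$, consider the harmonic function
\[
L\big(8z_*\xi+12(\xi^2-\eta^2)+9\eta\big).
\]
It dominates $S$ on the bottom side and is at least $L$ on the other three sides. By the maximum principle, $S\leq L(10|\xi|+9|\eta|)$ in the rectangle. The same argument applies for $\eta\leq0$, and so
\[
\|F(z_*+z)\|\leq e^{14L|z|}\|F(z_*)\|,\qquad|z|\leq1/2.
\]
For $1\leq i\leq m$, Cauchy's estimate on circles of radius $i/(14L)$ now gives
\[
\|F^{(i)}(z_*+\xi)\|\leq i!\,(14L/i)^ie^{2i}\|F(z_*)\|\leq(104L)^i\|F(z_*)\|,\qquad|\xi|\leq\frac i{14L}.
\]
Let $z$ be the grid point in $[z_*,z_*+\nu)$. The case $i=1$ gives $\|F(z)\|\geq\frac12\|F(z_*)\|$. The difference $\nabla_\nu^mF(z)$ is $\nu^m$ times an average of $F^{(m)}$ over $[z-m\nu,z]$, so the case $i=m$ completes the proof.
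\end{proof}

\begin{theorem}\label{thm:wait}
Let $A$ be as in Theorem~\ref{thm:main}, and let $P$ have distortion at most $\kappa$. Put $M=m+\log\kappa$ and $d=\operatorname{dist}(1,[a,b])$, and let $0<\epsilon\leq\min\{1,1/b\}$. Then every interval $[k_0,k_0+N]$ with $k_0\geq m$ and
\[
N=4\cdot10^6\,\frac{MJ}{\epsilon^2}+10^3\,\frac M{\epsilon d}
\]
contains an integer $k$ with $\theta_k^P\leq\epsilon^m$. Conversely, for fixed $a$, $b$, $m$, and $\kappa$, and all sufficiently small $\epsilon$, there are examples in which $\theta_k^P>\epsilon^m$ for at least $MJ/(10\epsilon^2)$ consecutive values of $k$.
\end{theorem}
\begin{proof}
Assume that $f_0\neq0$. The function $\psi(t)=\log\|A^tf_0\|$ is convex, and $\psi'$ takes values in $[\log a,\log b]$. Let $\eta=\epsilon/1000$ and $t_0=k_0$, and define
\[
\rho_i=e^{\psi'(t_i)},\qquad R_i=\frac M{\eta|1-\rho_i|},\qquad t_{i+1}=t_i+R_i.
\]
Call $[t_i,t_{i+1}]$ \emph{flat} if $\psi'(t_{i+1})-\psi'(t_i)\leq M/R_i=\eta|1-\rho_i|$. If the interval is not flat, then for $0\leq u-\log\rho_i\leq\eta|1-\rho_i|$ we have $|e^u-\rho_i|\leq b\eta|1-\rho_i|\leq|1-\rho_i|$. Hence
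\[
\int_{\psi'(t_i)}^{\psi'(t_{i+1})}\frac{du}{(1-e^u)^2}\geq\frac\eta{4|1-\rho_i|}=\frac{\eta^2R_i}{4M}.
\]
These integrals sum to at most $J$, so the intervals that are not flat have total length at most $4MJ/\eta^2$. Since $R_i\leq M/(\eta d)$, the first flat interval lies in $[k_0,k_0+N]$. Call it $[t,t+R]$, let $\rho=e^{\psi'(t)}$, and set
\[
F(z)=P\,(A/\rho)^{(z+1)R/2}\,\frac{A^tf_0}{\|A^tf_0\|}.
\]
Imaginary powers of $A$ are unitary. For $|\re z|\leq1$ and $r=(\re z+1)R/2$, the vector to which $P$ is applied therefore has norm $\exp(\psi(t+r)-\psi(t)-r\psi'(t))$. By convexity and flatness, this lies in $[1,e^M]$. Thus $0\leq\log\|F\|\leq L:=2M$ on the strip.

The points $z$ for which $k=t+(z+1)R/2$ is an integer form a grid of spacing $\nu=2/R$, and $L\nu=4\eta|1-\rho|\leq1/250$. At such a point, $F(z)$ and $\nabla_\nu^mF(z)$ are the same positive multiple of $Pf_k$ and $P(I-\rho A^{-1})^mf_k$, respectively. Take the point given by Lemma~\ref{lem:bernstein} and insert $q(x)=(1-\rho x)^m/(1-\rho)^m$ in~\eqref{eq:poly}. We obtain $\theta_k^P\leq2(416\eta)^m\leq\epsilon^m$.

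The converse is Lemma~\ref{lem:examples} with $\delta=1/20$, since $(m!)^{1/m}\geq m/e$ implies $\Gamma\geq M/(e+2)$.
\end{proof}

The numerical constants in Theorem~\ref{thm:wait} have not been optimized.

\section{Examples}\label{sec:examples}
The numbers in this section are evaluations of the bounds above.

\subsection{Contractive operators for Poisson's equation}
Discretize $-u''=f$ with Dirichlet conditions and mesh size $h$. The Jacobi method with damping $2/3$, used in~\cite[Sec.~4.1]{yang}, has eigenvalues $\frac13+\frac23\cos(i\pi h)$. On fine meshes these take both signs, so~\eqref{eq:YTA} does not apply, while Theorem~\ref{thm:other}(ii) does.

With damping $1/3$, the eigenvalues lie in $[1/3,b]$, where $1-b\sim\pi^2h^2/6$. For fixed $m$, we have $C(1/3,b,m)\to1$ as $h\to0$, so~\eqref{eq:YTA} guarantees no acceleration in the limit. By Theorem~\ref{thm:main}, at least half of any $N$ indices satisfy $\theta_k\leq\sqrt{m!}\,(J/N)^{m/2}$, and here $J\sim1/(1-b)$. Take $N\sim t/(1-b)$, the number of Picard steps that damps the slowest mode by $e^{-t}$. The bound then tends to $\sqrt{m!}\,t^{-m/2}$ as $h\to0$, which is below $0.02$ for $m=t=10$.

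\subsection{A noncontractive operator}
Let $[a,b]=[2,100]$ and $m=1$. The Chebyshev bound is $\theta_k^2\leq0.1081\ldots$ for each $k$, whereas Theorem~\ref{thm:main} gives $\sum_k\theta_k^2\leq0.154$. At most one index can therefore attain the Chebyshev bound.

\subsection{The discrete $\mathcal H^{-s}$ norm}
Let $\Delta_h$ be the Neumann finite difference Laplacian in one dimension, and let $P=(\sum_{r=0}^s(-\Delta_h)^r)^{-1/2}$, as in~\cite[Sec.~2.2]{yang}. For every $A$, the distortion is at most $(1+4/h^2)^{s/2}$. Theorem~\ref{thm:wait} thus holds with $M=m+\frac s2\log(1+4/h^2)$, even if $A$ and $P$ involve different boundary conditions.

The distortion can also be independent of the mesh. Suppose that $A$ is a function of a symmetric diffusion matrix $L_h$ with $-c_-\Delta_h\preceq L_h\preceq-c_+\Delta_h$, where $0<c_-\leq c_+$. This allows discontinuous coefficients. For $s=1$, the matrix $P_0=(I+L_h/c_-)^{-1/2}$ commutes with $A$ and satisfies $P_0^2\preceq P^2\preceq(c_+/c_-)P_0^2$. So one may take $\kappa=\sqrt{c_+/c_-}$.

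\section{Conclusion}\label{sec:conclusion}
For a symmetric iteration matrix with spectrum in $(0,1)$ or $(1,\infty)$, the one-step gains of AA satisfy a summability bound with optimal exponent and constant. Only a bounded number of them can therefore be near the Chebyshev bound. A noncommuting weight enters both the worst single gain and the wait for a small gain through $\log\kappa$. These results concern one-step AA for affine operators. They do not give a rate for AA applied at every iteration, and they do not decide when the $\mathcal H^{-s}$ norm outperforms the $L^2$ norm.

\end{document}
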